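# A Short Proof of the Sample Complexity of First-Order Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel reinforcement learning, a reward model is judged by the policy that it induces. Gaur, Saxena and Aggarwal (2026) proved that a single-loop first-order method, with two neural actors and two persistently trained nonlinear critics, reaches $O(\varepsilon)$ expected squared upper gradient from $\widetilde O(\varepsilon^{-2})$ samples. We give a much shorter proof for the same algorithm under the same assumptions. We compare each iteration with the limit in which the two actors coincide and the critic is linear. That limit has explicit targets, and every systematic deviation from it, including the error of the finite KL solves, is of order $\sqrt\varepsilon$. One Taylor expansion of one bounded potential then gives both containment and stationarity. Beyond textbook calculus and probability, the only imported result is the matrix Chernoff inequality.

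## 1 Introduction

Bilevel reinforcement learning (BRL) fits a reward while a policy adapts to it. The gradient of the upper objective therefore contains the sensitivity of the policy to the reward. A first-order method estimates this sensitivity by training two nearby policies and dividing their difference by a small parameter $c$. The analysis must show that sampling noise, critic errors and numerical errors stay controlled after this division.

Chakraborty et al. (2024) compute the sensitivity from second derivatives. Gaur et al. (2025) give a first-order method with sample complexity $\widetilde O(\varepsilon^{-3})$, and Zeng et al. (2026) analyze a single-loop tabular actor–critic. Saxena et al. (2026) reach $\widetilde O(\varepsilon^{-2})$, up to approximation errors, with nested loops. These results use Polyak–Łojasiewicz (PL) conditions.

Gaur, Saxena and Aggarwal (2026), cited below as GSA, obtain $\widetilde O(\varepsilon^{-2})$ in a single loop, with local curvature derived from regularization. Their proof is the only one we know. It follows the exact equilibria of the algorithm at positive $c$ and finite critic scale. These equilibria are implicit, so they must be constructed, differentiated uniformly in $c$, and compared with the quantities of interest. Yet the theorem tolerates a bias of order $\sqrt\varepsilon$ in every update direction. This suggests a question.

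*Can the guarantee be proved by tracking only the response, its adjoint vector, and the true value function?*

It can, because of three observations.

- **Explicit targets suffice.** We measure the actors against their limit at $c=0$, where their mean field is locally strongly monotone in a fixed norm. We measure the critics against the coefficients of the true value function. No perturbed response or nonlinear temporal-difference (TD) root appears.
- **The two KL remainders need not cancel.** A KL step of size $\eta$ differs from a natural-gradient step by $O(\eta^2)$. After division by $c$, the error in the direction is $O(\eta/c)=O(\sqrt\varepsilon)$, which is already small enough.
- **One potential is enough.** The upper objective is bounded. With a small weight, it can be included in the potential that confines the actors. The same drift inequality then proves stationarity.

| Ingredient | GSA | This paper |
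|---|---|---|
| Actor target | Perturbed response and minimizer of a scaled objective | Response and adjoint vector |
| Critic target | Nonlinear TD roots and their derivatives | True value coefficients |
| KL step | Exact proximal map, differentiable remainder, transfer to the solver | Taylor's formula at the returned point |
| Drift | Three recursions and two potentials | One inequality |
| Noise | Moments through order eight; independent TD block | Second moments; no use of independence between blocks |

*Table 1: The two proofs. Both also use a polylogarithmic bound on each sample.*

## 2 Problem Formulation

The model, algorithm and assumptions in Sections 2–4 are those of GSA, in lighter notation.

**MDP and sampling access.** The state space is compact and the action set is finite. The transition kernel $P$, reset law $\rho$ and discount $\gamma\in(0,1)$ are fixed. The reward $r_x(s,a)$ depends on $x\in\mathbb R^{d_x}$. Resets, trajectories and preference labels can be sampled afresh.

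**Neural actor.** A score network $F_\alpha$, with $\alpha\in\mathbb R^d$ and $F_0=0$, and a positive reference policy define
$$\pi_\alpha(a\mid s)\propto\pi_{\rm ref}(a\mid s)e^{F_\alpha(s,a)},\qquad \ell_\alpha=\log(\pi_\alpha/\pi_{\rm ref}).$$
GSA use a tied multilayer network, which enters the theorem only through $F_0=0$ and Assumptions A1–A2. Put $K_\alpha h(s,a)=\mathbb E\,h(s',a')$, where $s'\sim P(\cdot\mid s,a)$ and $a'\sim\pi_\alpha(\cdot\mid s')$. The discounted state–action occupancy $\nu_\alpha$ solves
$$\nu_\alpha=(1-\gamma)\,\rho\otimes\pi_\alpha+\gamma\,\nu_\alpha K_\alpha .$$

**Lower and upper objectives.** For a fixed $\tau>0$, the one-step cost is $q_{x,\alpha}=-r_x+\tau\ell_\alpha$. The lower objective is
$$g=g^0+\tau\mathcal K,\qquad g^0(x,\alpha)=-\mathbb E_{\nu_\alpha}r_x,\qquad \mathcal K(\alpha)=\mathbb E_{\nu_\alpha}\ell_\alpha .$$
The upper objective is $f(x,\alpha)=\mathbb E_\alpha L(x;\boldsymbol\xi)$. The preference sample $\boldsymbol\xi$ consists of $I$ independent length-$K$ trajectories under $\pi_\alpha$ and a label. Given the trajectories, the law of the label does not depend on $(x,\alpha)$. Subscripts on $f$ and $g$ denote partial derivatives.

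**Bilevel problem and stationarity target.** For a radius $R$ fixed in Section 4, let
$$\alpha^*(x)=\operatorname*{arg\,min}_{\|\alpha\|<R}g(x,\alpha),\qquad \Phi(x)=f(x,\alpha^*(x)).\tag{1}$$
The goal is $\mathbb E\|\nabla\Phi(x_{\rm out})\|^2=O(\varepsilon)$.

**Value function and nonlinear critic.** The true value is $Q^{\rm true}_{x,\alpha}=\sum_{t\ge0}\gamma^tK_\alpha^tq_{x,\alpha}$. For fixed features $\varphi(s,a)\in\mathbb R^{d_Q}$ and a scale $m_Q\ge1$, the critic is
$$Q_\theta=\sqrt{m_Q}\,\tanh\big(\varphi^\top\theta/\sqrt{m_Q}\big).$$

## 3 The Analyzed Approach

**Paired actors and critics.** The state consists of $x$, an actor pair $y=(U,S)$, and a critic pair $z=(u,v)$ in
$$\mathcal K_Q=\{\|u\|\le R_u,\ \|v\|\le R_v\}.$$
The two endpoints are $(\alpha_0,\theta_0)=(U,u)$ and $(\alpha_c,\theta_c)=(U+cS,u+cv)$. For a function of $(\alpha,\theta)$, write
$$\mathsf Dh=\frac{h(\alpha_c,\theta_c)-h(\alpha_0,\theta_0)}{c}.\tag{2}$$
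The map $\Pi$ projects $u$ and $v$ onto their respective balls. It is the projection onto $\mathcal K_Q$ in the norm $\|z\|_W^2=M\|u\|^2+\|v\|^2$ for every $M>0$.

**Sampling routines.** A draw picks $N$ with $\Pr(N=j)=(1-\gamma)\gamma^j$. It contributes zero if $N\ge H$. Otherwise it resets and generates a prefix $(s_0,a_0,\dots,s_N,a_N)$, whose last pair we call $(s,a)$.

In a *TD draw*, the prefix follows $\pi_U$ and one further state $s'$ is sampled. In an *evaluation draw*, a fair coin selects $\pi_{\alpha_0}$ or $\pi_{\alpha_c}$ for the whole prefix, which receives the weights
$$w_j=\frac{2p_j}{p_0+p_c},\qquad p_j=\prod_{k=0}^N\pi_{\alpha_j}(a_k\mid s_k),\qquad j\in\{0,c\}.$$
The policy-gradient and TD integrands are
$$\begin{aligned}
\Gamma^{\rm PG}(\alpha,\theta)&=(Q_\theta(s,a)+\tau)\,\nabla\ell_\alpha(s,a),\\
\Gamma^{\rm TD}(\alpha,\theta)&=\Big[Q_\theta(s,a)-q_{x,\alpha}(s,a)-\gamma\sum_{a'}\pi_\alpha(a'\mid s')Q_\theta(s',a')\Big]\nabla_\theta Q_\theta(s,a).
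\end{aligned}$$
Write $\Gamma_j=\Gamma^{\rm PG}(\alpha_j,\theta_j)$, and let $\operatorname{avg}$ denote the mean over a fresh batch. The estimators are
$$\begin{aligned}
\widehat a&=\operatorname{avg}\,w_0\Gamma_0,\\
\widehat R&=\operatorname{avg}\frac{w_c\Gamma_c-w_0\Gamma_0}{c}+\operatorname{avg}\,L(x;\boldsymbol\xi)\sum_{i,k}\nabla\ell_{\alpha_c}(s_k^i,a_k^i),\\
\widehat V&=-\operatorname{avg}\frac{w_c-w_0}{c}\nabla_xr_x(s,a)+\operatorname{avg}\nabla_xL(x;\boldsymbol\xi),\\
\widehat F&=\operatorname{avg}\big(\Gamma^{\rm TD}(U,u),\ \mathsf D\Gamma^{\rm TD}\big).
\end{aligned}\tag{3}$$
The estimator $\widehat a$ and the first term of $\widehat R$ share one batch. The other batches are separate, and preference samples use $\pi_{\alpha_c}$.

**Finite actor updates.** With $G_Z,\lambda$ as in Section 4, draw $n$ independent reset states $s^{(i)}$ once, and put
$$n=\Big\lceil\frac{8G_Z^2}{\gamma^2\lambda}\log\frac d{\delta_{\rm met}}\Big\rceil,\qquad
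\mathcal G(\alpha)=\frac1n\sum_{i=1}^n\operatorname{Cov}_{a\sim\pi_\alpha(\cdot\mid s^{(i)})}\big(\nabla F_\alpha(s^{(i)},a)\big).\tag{4}$$
This metric sample is *accepted* if $\mathcal G_0:=\mathcal G(0)\succeq(1-\gamma/2)\lambda I_d$. For a base point $b$ and a direction $h$, define
$$\Lambda_{b,h}(\alpha)=\frac1n\sum_{i=1}^nD_{\rm KL}\big(\pi_b(\cdot\mid s^{(i)})\,\|\,\pi_\alpha(\cdot\mid s^{(i)})\big)+\eta_yh^\top(\alpha-b).\tag{5}$$
The solver $\mathsf M(b,h)$ runs gradient descent on (5) from $b$, with step $1/(2M_K)$ and projection onto $\{\|\alpha-b\|\le r_{\rm prox}\}$. It returns the first iterate with $\|\nabla\Lambda_{b,h}\|\le m_Kc\eta_y^2$. The safety test is
$$\mathsf{Safe}(U,S):\qquad\|S\|<\bar s/2,\qquad\|U\|<R-c_0\bar s-r_{\rm prox}.$$

**Algorithm 1 (GSA).**

1. Draw the metric sample, and return $x_0$ if it is rejected. Start from $x_0$, $y_0=0$ and $z_0\in\mathcal K_Q$.
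2. For $t=0,\dots,T-1$, compute (3) at the current state and set
$$U^+=\mathsf M(U,\widehat a),\qquad S^+=\big[\mathsf M(U+cS,\ \widehat a+c\widehat R)-U^+\big]/c,$$
$$x^+=x-\eta_x\widehat V,\qquad z^+=\Pi(z-\beta\widehat F).$$
Return $x_0$ if $\mathsf{Safe}(U^+,S^+)$ fails.
3. Return an independently and uniformly chosen iterate among $x_0,\dots,x_{T-1}$.

## 4 Theoretical Analysis

Fix $A>0$. All constants in the assumptions are independent of the actor widths.

**Assumption 4.1 (A1: local regularity).** The functions $r_x$ and $L$ are $C^4$ in $x$. Their derivatives through order four are bounded on compact sets of $x$, uniformly in the sample. The score $F_\alpha$ is $C^4$ on $\|\alpha\|\le A$, with derivatives of orders one to four bounded uniformly in $(s,a)$. Let $G_Z$ bound $\|\nabla F_\alpha\|$.

**Assumption 4.2 (A2: identifiability at initialization).** For some $\lambda>0$,
$$\mathbb E_{s\sim\rho}\operatorname{Cov}_{a\sim\pi_{\rm ref}(\cdot\mid s)}(\nabla F_0(s,a))\succeq\lambda I_d.$$
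We write $\lambda_\gamma=(1-\gamma)\lambda$.

**Assumption 4.3 (G: global upper regularity).** The functions $r_x$ and $L$, and their first two $x$-derivatives, are bounded uniformly in $x\in\mathbb R^{d_x}$ and in the sample. Let $B_L$ bound $|L|$.

**Derived geometry.** Call positive constants $(R,\bar s,c_0,r_{\rm prox},m_K,M_K)$ an *admissible geometry* if $R\le A/2$, $c_0\bar s\le R/8$, $r_{\rm prox}\le R/8$, and
$$\nabla^2\mathcal K(\alpha)\succeq\tfrac12\lambda_\gamma I_d,\qquad m_KI_d\preceq\nabla^2\Lambda_{b,h}(\alpha)\preceq M_KI_d$$
for every accepted sample and all $\|\alpha\|,\|b\|\le R$ with $\|\alpha-b\|\le r_{\rm prox}$.

*Context and role.* This is not an extra hypothesis. Lemma C.2 constructs such constants for every sufficiently small $R$. The explicit constants of GSA are chosen to have these same properties.

**Assumption 4.4 (C1: feature excitation).** The features are bounded, and $\mathbb E_{\nu_\alpha}[\varphi\varphi^\top]\succeq\lambda_QI_{d_Q}$ for some $\lambda_Q>0$ and all $\|\alpha\|\le R/2$.

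**Assumption 4.5 (C2: realizability).** At the chosen $\tau$, $Q^{\rm true}_{x,\alpha}\in\operatorname{span}\varphi$ for all $x$ and all $\|\alpha\|\le R/2$.

*Context and role.* GSA impose C1–C2 on a larger neighborhood. As in their theorem, the threshold for $\tau$ below does not depend on the critic.

### 4.1 Main Result

**Theorem 4.6 (Gaur, Saxena and Aggarwal).** *Assume A1, A2 and G. Admissible geometries exist, and each has a threshold $\tau_0$ with the following property. Fix $\tau\ge\tau_0$, assume C1–C2, and fix sufficiently large radii $R_u,R_v$. Then there is $\vartheta>0$ such that the conclusions below hold for all ratios $r_Q,q\in(0,\vartheta]$, all positive $k_\beta,k_c,k_T,C_m$, and all sufficiently small $\varepsilon$.*

*Run Algorithm 1 from any $x_0$ and any $z_0\in\mathcal K_Q$, with positive batch sizes at most polynomial in $H$, and with*
$$\begin{gathered}
\beta=k_\beta\varepsilon,\quad\eta_y=r_Q\beta,\quad\eta_x=q\eta_y,\quad c^2=k_c\varepsilon,\quad T=\lceil k_T\varepsilon^{-2}\rceil,\quad\delta_{\rm met}=\varepsilon/2,\\
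m_Q\ge C_m\varepsilon^{-1/2},\qquad 1\le H=O(\log(1/\varepsilon)),\qquad H\gamma^H=O(\sqrt\varepsilon).
\end{gathered}\tag{6}$$
*The probability that the metric is rejected or a safety test fails is at most $\varepsilon$, and*
$$\mathbb E\|\nabla\Phi(x_{\rm out})\|^2=O(\varepsilon),\qquad N_{\rm seg},N_{\rm trans}=\widetilde O(\varepsilon^{-2}).\tag{7}$$
*Here $N_{\rm seg}$ and $N_{\rm trans}$ count all sampled segments and transitions. Each KL solve takes $O(\log(1/\varepsilon))$ gradient steps. No constant depends on the actor widths.*

**Interpretation of the guarantee.** This is the full main theorem of GSA. It covers an unrestricted upper variable, an inaccurate initial critic, the finite solver, and batches of size one. The condition on $H$ makes the truncation bias $O(\sqrt\varepsilon)$, where GSA ask for $o(\sqrt\varepsilon)$. The choice $H=\lceil(1-\gamma)^{-1}\log(1/\varepsilon)\rceil$ meets both. Both proofs take $\tau$ sufficiently large and the ratios sufficiently small; we do not compare the numerical thresholds.

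### 4.2 Proof outline

Appendix B carries out the following six steps.

**1. The limiting actor field.** At $c=0$, the mean actor field vanishes at $y^*(x)=(\alpha^*,-g_{\alpha\alpha}^{-1}f_\alpha)$. For large $\tau$, it is strongly monotone near the origin in the norm given by $\mathcal G_0$.

**2. The true value as critic target.** The TD field points toward a target $z^*(x,y)$ built from the true value coefficients, up to an error $O(c+1/m_Q)$.

**3. Shared samples and finite solves.** The implemented directions have bounded second moments. Their means match the limiting fields, up to tracking errors and a bias of order
$$\omega=c+\beta/c+1/m_Q+H\gamma^H.\tag{8}$$
Under (6), $\omega^2=O(\varepsilon)$.

**4. One drift inequality.** A weighted sum $\Psi$ of $\Phi$ and the two squared tracking errors decreases in expectation, up to $O(\beta\omega^2)$.

**5. Containment.** The objective and the critic error have small weights, so a large $\Psi$ forces a large actor error and hence a negative drift. An exponential moment bounds the exit probability.

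**6. Stationarity.** The same drift inequality telescopes to (7).

## 5 Conclusion

The paired actor–critic method is a perturbation, with bias $O(\sqrt\varepsilon)$, of an implicit-gradient method with a linear critic. Working with that limit removes the perturbed responses, the nonlinear TD roots and the exact proximal maps from the analysis. A single drift inequality then proves the theorem.

## Appendix A: Related Work

**Bilevel reinforcement learning.** The theorem and algorithm belong to GSA. We also keep five elementary ingredients of their argument, each reproved below:

- differentiation of trajectory likelihoods;
- curvature from large $\tau$;
- the metric certificate;
- TD coercivity under reset occupancy, which adapts Tsitsiklis and Van Roy (1997);
- the bound on $w_c-w_0$, for the balance weights of Veach and Guibas (1995).

The policy-gradient identity is due to Sutton et al. (1999).

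**First-order bilevel optimization.** Two-iterate penalty methods were analyzed by Kwon et al. (2023). Kwon et al. (2024) track the difference of the iterates under shared noise, and Chen et al. (2025) interpret the method as a forward difference. Scellier and Bengio (2019) relate perturbed gradient dynamics to adjoint dynamics as the perturbation vanishes. Our use of the limit $c=0$ follows this viewpoint.

**Single-timescale analysis and drift bounds.** Our limiting system is a preconditioned form of SOBA (Dagréou et al., 2022) with a linear critic added. Adding squared distances from smooth targets to the objective is the technique of Chen et al. (2021), Dagréou et al. (2022), and Shen and Chen (2022). Their theorems assume global strong convexity or monotonicity, so they do not give the containment needed here. The exponential moment argument in Step 5 is that of Hajek (1982). Our contribution is the reduction of the GSA algorithm to these techniques through the three observations of Section 1.

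## Organization of the Appendix

Appendix B proves Theorem 4.6. Appendix C proves three supporting lemmas and uses nothing from Appendix B.

## Appendix B: Main Results

**Notation and sampling history.** Fix an admissible geometry and condition on an accepted metric sample. Write $\mathbb E_t$ for expectation given the history before iteration $t$. A function is $C_b^k$ if it and its first $k$ derivatives are continuous and bounded.

Constants $C_0$ depend only on the geometry, on $\gamma,I,K,d$, and on the constants in A1, A2 and G. In Steps 1–5, constants $C$ and $O(\cdot)$ may also depend on $\tau$, the features and $R_u,R_v$. They do not depend on $x$, the metric sample, the parameters in (6), the step ratios, or the weight $\delta$ of Step 4. We take $r_Q,q\le1$, and $\varepsilon$ small enough that $\omega\le1$ and $c\le c_0$.

By Lemma C.2, $\frac\lambda2I_d\preceq\mathcal G_0\preceq G_Z^2I_d$, and $\mathcal P=\mathcal G^{-1}$ is $C_b^3$ on $\|\alpha\|\le R$. On actor pairs, put
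$$\langle y,y'\rangle_{\mathcal G}=U^\top\mathcal G_0U'+S^\top\mathcal G_0S'.$$
Since $S$ and $v$ are bounded, the difference quotient (2) obeys
$$\begin{gathered}
\|\mathsf Dh\|\le C\|h\|_{C^1},\qquad\mathsf Dh=Dh(U,u)[S,v]+O(c\|h\|_{C^2}),\\
\mathsf D(h_1h_2)=h_1(\alpha_c,\theta_c)\,\mathsf Dh_2+(\mathsf Dh_1)\,h_2(U,u).
\end{gathered}\tag{9}$$
The norms are taken on the segment between the endpoints. All derivative bounds on expectations come from Lemma C.1.

### B.1 The limiting actor field

Evaluating $f,g$ at $(x,U)$ and $\mathcal P$ at $U$, define
$$\mathcal V(x,y)=f_x+g_{x\alpha}S,\qquad
\mathcal N(x,y)=\big(\mathcal Pg_\alpha,\ \ \mathcal P(g_{\alpha\alpha}S+f_\alpha)+D\mathcal P[S]\,g_\alpha\big).\tag{10}$$
Let $y^*(x)=(\alpha^*(x),S^*(x))$, where $S^*=-g_{\alpha\alpha}^{-1}f_\alpha$ at $(x,\alpha^*(x))$.

**Lemma B.1 (Response and monotonicity).** *There are $0<\varrho\le\min\{R,\bar s\}/4$ and $\tau_0$, depending only on the same data as $C_0$, such that the following holds for $\tau\ge\tau_0$. The minimizer in (1) exists and is unique, $y^*$ and $\Phi$ are $C_b^2$, and*
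$$G_Z^2\|y^*(x)\|^2\le\bar\Psi:=\lambda\varrho^2/32.$$
*For $\|y\|\le\varrho$ and $Y=\|y-y^*(x)\|$,*
$$\langle y-y^*(x),\mathcal N(x,y)\rangle_{\mathcal G}\ge Y^2,\qquad
\|\mathcal N(x,y)\|+\|\mathcal V(x,y)-\nabla\Phi(x)\|\le CY.\tag{11}$$

*Proof.* The splitting $g=g^0+\tau\mathcal K$ gives $\mathcal N=\mathcal N^0+\tau\mathcal N^1$, where
$$\mathcal N^1(y)=(\zeta(U),\ D\zeta(U)S),\qquad\zeta=\mathcal P\nabla\mathcal K.$$
For $\|y\|\le\min\{R,\bar s\}$ we have $\|D_y\mathcal N^0\|+\|D^2\mathcal N^1\|\le C_0$.

Lemma C.2 gives $\nabla\mathcal K(0)=0$ and $\nabla^2\mathcal K(0)\succeq\lambda_\gamma I_d$. So $D\mathcal N^1(0)$ is block diagonal, with both blocks equal to $\mathcal G_0^{-1}\nabla^2\mathcal K(0)$. Hence, for every vector $e$,
$$\langle e,D_y\mathcal N(x,y)e\rangle_{\mathcal G}\ge\big(\tau\lambda_\gamma-C_0\tau\|y\|-C_0\big)\|e\|^2 .$$
Choose $\varrho$ with $C_0\varrho\le\lambda_\gamma/2$. For large $\tau$, the right side is at least $\|e\|^2$ on $\|y\|\le\varrho$.

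For large $\tau$ we also have $g_{\alpha\alpha}\succeq\frac14\tau\lambda_\gamma I_d$ on $\|\alpha\|\le R$, while $\|g_\alpha(x,0)\|\le C_0$. The unique minimizer on this closed ball satisfies
$$0\ge g(x,\alpha^*)-g(x,0)\ge-C_0\|\alpha^*\|+\tfrac18\tau\lambda_\gamma\|\alpha^*\|^2.$$
Thus $\|\alpha^*\|\le C_0/\tau$, and the Hessian bound gives $\|S^*\|\le C_0/\tau$. Increasing $\tau_0$ gives the stated bound on $y^*$. Since $\lambda\le G_Z^2$, it implies $\|y^*\|\le\varrho/2$, so $\alpha^*$ is interior.

The implicit function theorem gives $D\alpha^*=-g_{\alpha\alpha}^{-1}g_{\alpha x}$. Here $g_{\alpha x}$ is $C_b^1$, while $g_{\alpha\alpha}^{-1}$, $f_\alpha$ and $f$ are $C_b^2$. Therefore $\alpha^*$, $S^*$ and $\Phi$ are $C_b^2$.

Finally, $\mathcal N(x,y^*)=0$, and the chain rule gives $\mathcal V(x,y^*)=\nabla\Phi(x)$. Integrating $D_y\mathcal N$ and $D_y\mathcal V$ from $y^*$ to $y$ proves (11). ∎

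Fix $\tau\ge\tau_0$. Every $y$ with $\|y\|\le\varrho$ passes the safety test, and both its endpoints have norm at most $R/2$.

### B.2 The true value as critic target

By C1–C2, $Q^{\rm true}_{x,\alpha}=\varphi^\top\bar\theta(x,\alpha)$ for $\|\alpha\|\le R/2$, where
$$\bar\theta(x,\alpha)=\big(\mathbb E_{\nu_0}[\varphi\varphi^\top]\big)^{-1}\mathbb E_{\nu_0}\big[\varphi\,Q^{\rm true}_{x,\alpha}\big].$$
This is a fixed linear image of $Q^{\rm true}$, so it is regular in the sense of Lemma C.1. Consequently,
$$z^*(x,y)=\big(\bar\theta(x,U),\ D_\alpha\bar\theta(x,U)S\big)$$
is $C_b^2$ on $\mathbb R^{d_x}\times\{\|y\|\le2\varrho\}$. Take any radii $R_u,R_v$ for which $z^*\in\mathcal K_Q$ on this set.

Holding $x$ and $U$ fixed, define the population fields
$$\mathrm{PG}(\alpha,\theta)=\mathbb E_{\nu_\alpha}\Gamma^{\rm PG}(\alpha,\theta),\qquad
\mathrm{TD}(\alpha,\theta)=\mathbb E_{\nu_U\otimes P}\,\Gamma^{\rm TD}(\alpha,\theta).$$

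**Lemma B.2 (Paired population fields).** *There are constants $M,\kappa>0$ such that, for $\|y\|\le\varrho$, $z\in\mathcal K_Q$ and $Z=\|z-z^*(x,y)\|$,*
$$\big(\mathrm{PG}(U,u),\ \mathsf D\,\mathrm{PG}\big)=\big(g_\alpha(x,U),\ g_{\alpha\alpha}(x,U)S\big)+O(Z+\omega),\tag{12}$$
$$\big\langle z-z^*,\ (\mathrm{TD}(U,u),\ \mathsf D\,\mathrm{TD})\big\rangle_W\ge\kappa Z^2-C\omega Z.\tag{13}$$

*Proof.* Write $Q_\theta=\varphi^\top\theta+\chi(\varphi^\top\theta)$, with $\chi(t)=\sqrt{m_Q}\tanh(t/\sqrt{m_Q})-t$. The functions $\chi,\chi',\chi''$ vanish at zero, and $|\chi'''|\le C/m_Q$. So $\chi$ has $C^2$ norm $O(1/m_Q)$ on bounded sets.

Put $e(\alpha,\theta)=\theta-\bar\theta(x,\alpha)$ and
$$\mathbf B(\alpha)=\mathbb E_{\nu_\alpha}[\nabla\ell_\alpha\,\varphi^\top],\qquad
\mathbf A(\alpha)=\mathbb E_{\nu_U}\big[\varphi(\varphi-\gamma K_\alpha\varphi)^\top\big].$$
Both matrices are $C_b^1$ in $\alpha$. The score $\nabla\ell_\alpha$ has mean zero under $\nu_\alpha$, and (19) gives $g_\alpha=\mathbf B\bar\theta$. The Bellman equation gives $q_{x,\alpha}=(\varphi-\gamma K_\alpha\varphi)^\top\bar\theta$. Hence
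$$\mathrm{PG}=g_\alpha+\mathbf Be+O(1/m_Q),\qquad\mathrm{TD}=\mathbf Ae+O(1/m_Q).\tag{14}$$
By Lemma C.1(b), these remainder bounds hold in the $C^1$ norm in $(\alpha,\theta)$. By (9), they survive the application of $\mathsf D$.

Write $z-z^*=(e_u,e_v)$. Then $e(U,u)=e_u$ and $\mathsf De=e_v+O(c)$. Applying (9) to (14) gives (12), and also
$$\big(\mathrm{TD}(U,u),\ \mathsf D\,\mathrm{TD}\big)=\big(\mathbf A(U)e_u,\ \ \mathbf A(U)e_v+(\mathsf D\mathbf A)e_u\big)+O(\omega),$$
with $\|\mathsf D\mathbf A\|\le C_1$ for a constant $C_1$.

Jensen's inequality and $\gamma\nu_UK_U\le\nu_U$ give $\gamma\,\mathbb E_{\nu_U}(K_Uh)^2\le\mathbb E_{\nu_U}h^2$. Take $h=\varphi^\top\theta$. Cauchy–Schwarz and C1 yield
$$\theta^\top\mathbf A(U)\theta\ge\mu\|\theta\|^2,\qquad\mu=(1-\sqrt\gamma)\lambda_Q.$$
The left side of (13) is therefore at least
$$M\mu\|e_u\|^2+\mu\|e_v\|^2-C_1\|e_u\|\|e_v\|-C\omega Z.$$
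Taking $M=1+C_1^2/\mu^2$ gives (13) with $\kappa=\mu/2$. ∎

### B.3 Shared samples and finite solves

Define $\widehat{\mathcal N}$ by $y^+=y-\eta_y\widehat{\mathcal N}$. It is the direction actually taken by the actors.

**Lemma B.3 (One iteration).** *For small $\varepsilon$, both KL solves stop within $O(\log(2/(c\eta_y)))$ steps at every safe state. If $\|y\|\le\varrho$, each of $\widehat V,\widehat{\mathcal N},\widehat F$ has norm at most $CH$ and conditional second moment at most $C$. Moreover,*
$$\begin{gathered}
\mathbb E_t\widehat V=\nabla\Phi(x)+O(Y+\omega),\qquad
\mathbb E_t\widehat{\mathcal N}=\mathcal N(x,y)+O(Z+\omega),\\
\langle z-z^*,\mathbb E_t\widehat F\rangle_W\ge\kappa Z^2-C\omega Z.
\end{gathered}\tag{15}$$

*Proof. Sizes.* At a safe state, $\Gamma^{\rm PG}$ and $\Gamma^{\rm TD}$ are $C_b^1$ in $(\alpha,\theta)$, uniformly in the sample. The weights lie in $[0,2]$ and satisfy
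$$|w_c-w_0|=2\big|\tanh\big(\tfrac12\log(p_c/p_0)\big)\big|\le|\log(p_c/p_0)|\le Cc(N+1).$$
Also,
$$\frac{w_c\Gamma_c-w_0\Gamma_0}c=w_c\,\mathsf D\Gamma^{\rm PG}+\frac{w_c-w_0}c\,\Gamma_0.$$
So every prefix term in (3) has norm at most $C(N+1)$, and the preference terms are bounded.

All four estimators therefore have norm at most $CH$. Their second moments are at most $C$, because $\mathbb E(N+1)^2<\infty$. Removing the cap changes their means by at most
$$C\,\mathbb E\big[(N+1)\mathbf 1_{N\ge H}\big]=C\gamma^H\big(H+(1-\gamma)^{-1}\big)=O(\omega).$$

*Solves.* The solver inputs are $\widehat a$ and $\widehat a+c\widehat R=\operatorname{avg}w_c\Gamma_c+O(c)$. Both are bounded by $C$, so Lemma C.3 applies for small $\varepsilon$. It gives the step count and shows that each solve is a natural-gradient step up to $O(\eta_y^2)$. Subtracting the two steps and dividing by $c$ gives, for every sample,
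$$\widehat{\mathcal N}=\big(\mathcal P(U)\widehat a,\ \ \mathcal P(\alpha_c)\widehat R+(\mathsf D\mathcal P)\widehat a\big)+O(\eta_y/c).\tag{16}$$
Since $\eta_y/c\le\omega\le1$, the size and moment bounds pass to $\widehat{\mathcal N}$.

*Means.* The weight $w_j$ is the density of the prefix law under $\pi_{\alpha_j}$ with respect to the sampled mixture. By (19), the means without the cap are
$$\begin{aligned}
\widehat a&:\ \mathrm{PG}(U,u),&\widehat R&:\ \mathsf D\,\mathrm{PG}+f_\alpha(x,\alpha_c),\\
\widehat V&:\ \mathsf Dg_x+f_x(x,\alpha_c),\qquad&\widehat F&:\ (\mathrm{TD}(U,u),\ \mathsf D\,\mathrm{TD}).
\end{aligned}$$
By (9), the mean of $\widehat V$ is $\mathcal V+O(\omega)$, so (11) gives the first claim in (15). For the second, insert (12) into (16). Then replace $\mathcal P(\alpha_c)$, $f_\alpha(x,\alpha_c)$ and $\mathsf D\mathcal P$ by $\mathcal P(U)$, $f_\alpha(x,U)$ and $D\mathcal P(U)[S]$, each at cost $O(c)$. The third claim follows from (13). ∎

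### B.4 One drift inequality

Choose $\delta\in(0,1]$ with $\delta\big(2B_L+\frac12\operatorname{diam}_W(\mathcal K_Q)^2\big)\le\bar\Psi/2$, and put
$$\Psi(x,y,z)=\delta\big(\Phi(x)+B_L\big)+\tfrac12\|y-y^*(x)\|_{\mathcal G}^2+\tfrac\delta2\|z-z^*(x,y)\|_W^2 .$$
This function is $C_b^2$ on the convex set where $\|y\|\le2\varrho$ and $\operatorname{dist}(z,\mathcal K_Q)\le1$. Since $|\Phi|\le B_L$, points of this set with $z\in\mathcal K_Q$ satisfy
$$\tfrac\lambda4Y^2\le\Psi\le\tfrac12\bar\Psi+\tfrac12G_Z^2Y^2.\tag{17}$$
Write $X=\|\nabla\Phi(x)\|$. A subscript $t$ denotes evaluation at iterate $t$.

**Lemma B.4 (Drift).** *There is $\vartheta>0$ such that the following holds for $r_Q,q\le\vartheta$ and small $\varepsilon$. If $\|y_t\|\le\varrho$, then $\|y_{t+1}\|\le2\varrho$ and $\Psi_{t+1}\le\Psi_t+\Delta_t$, where*
$$\mathbb E_t\Delta_t\le-k\beta(X_t^2+Y_t^2)+C\beta\omega^2,\qquad
\mathbb E_t\Delta_t^2\le C\beta^2,\qquad|\Delta_t|\le C\beta H,\tag{18}$$
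*and $k=r_Qq\delta/2$.*

*Proof.* Drop the index $t$. Let $\Delta$ be the increment before projection:
$$\Delta=\Psi(x-\eta_x\widehat V,\ y-\eta_y\widehat{\mathcal N},\ z-\beta\widehat F)-\Psi(x,y,z).$$
The step has length at most $C\beta H$, which tends to zero, so it stays in the domain of $\Psi$. Projection can only decrease $\Psi$, because $z^*(x^+,y^+)\in\mathcal K_Q$. The last two bounds in (18) follow from Lemma B.3, since $\Psi$ is Lipschitz.

The partial gradients are
$$\nabla_x\Psi=\delta\nabla\Phi+O(Y+Z),\qquad\nabla_y\Psi=\mathcal G_0(y-y^*)+O(Z),\qquad\nabla_z\Psi=\delta W(z-z^*),$$
where $\mathcal G_0$ acts on each block and $W$ is the matrix of $\|\cdot\|_W^2$. By (11), (15) and Young's inequality, there is $C_2\ge1$, independent of $\delta,r_Q,q$, such that
$$\begin{aligned}
\langle\nabla_x\Psi,\mathbb E_t\widehat V\rangle&\ge\tfrac\delta2X^2-\tfrac{C_2}\delta(Y^2+Z^2+\omega^2),\\
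\langle\nabla_y\Psi,\mathbb E_t\widehat{\mathcal N}\rangle&\ge\tfrac12Y^2-C_2(Z^2+\omega^2),\\
\langle\nabla_z\Psi,\mathbb E_t\widehat F\rangle&\ge\tfrac{\delta\kappa}2Z^2-C_2\omega^2 .
\end{aligned}$$
Multiply these lines by $\eta_x=q\eta_y$, $\eta_y$ and $\beta=\eta_y/r_Q$, and add. After division by $\eta_y$, the coefficients of $X^2,Y^2,Z^2$ are
$$\frac{q\delta}2,\qquad\frac12-\frac{C_2q}\delta,\qquad\frac{\delta\kappa}{2r_Q}-C_2-\frac{C_2q}\delta .$$
Take $\vartheta=\delta\min\{1,\kappa\}/(4C_2)$. The second coefficient is then at least $1/4\ge q\delta/2$, and the third is nonnegative. The $\omega^2$ terms total at most $3C_2\beta\omega^2$.

The remainder in Taylor's formula for $\Delta$ has conditional mean at most $C\beta^2$. This is at most $C\beta\omega^2$, because $\beta=c\cdot(\beta/c)\le\omega^2$. ∎

### B.5 Containment

Let $\sigma$ be the first $t\le T$ with $\|y_t\|>\varrho$, or $\infty$ if there is none. No safety test fails before time $\sigma$.

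**Lemma B.5 (Exit probability).** *For small $\varepsilon$, $\Pr(\sigma\le T)\le(T+1)\exp(1-\bar\Psi/\sqrt\beta)\le\varepsilon/2$.*

*Proof.* Inequality (17) and the bounds $G_Z^2\|y^*\|^2\le\bar\Psi$ and $\|y^*\|\le\varrho/2$ give three facts:
$$\Psi_0\le\bar\Psi;\qquad\Psi_\sigma\ge\lambda\varrho^2/16=2\bar\Psi\ \text{ if }\sigma\le T;\qquad Y_t^2\ge\bar\Psi/G_Z^2\ \text{ if }\Psi_t\ge\bar\Psi.$$
Put $p=\beta^{-1/2}$ and consider $t<T\wedge\sigma$. For small $\varepsilon$, we have $|p\Delta_t|\le C\sqrt\beta H\le1$.

If $\Psi_t<\bar\Psi$, then $e^{p\Psi_{t+1}}\le e^{p\bar\Psi+1}$. If $\Psi_t\ge\bar\Psi$, use (18) and $e^w\le1+w+w^2$ for $|w|\le1$. For small $\varepsilon$, this gives
$$\mathbb E_te^{p\Delta_t}\le1-\sqrt\beta\,\big(k\bar\Psi/G_Z^2-C\omega^2-C\sqrt\beta\big)\le1.$$
In both cases, $\mathbb E_te^{p\Psi_{t+1}}\le e^{p\Psi_t}+e^{p\bar\Psi+1}$. Summing up to the stopping time gives
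$$e^{2p\bar\Psi}\Pr(\sigma\le T)\le\mathbb E\,e^{p\Psi_{T\wedge\sigma}}\le(T+1)e^{p\bar\Psi+1}.$$
This is the first bound. The second follows from (6). ∎

### B.6 Stationarity and data accounting

*Proof of Theorem 4.6.* Lemma C.2 supplies admissible geometries and bounds the rejection probability by $\varepsilon/2$. Lemma B.5 holds for every accepted sample. So, with probability at least $1-\varepsilon$, the metric is accepted and $\sigma>T$. On this event every safety test passes.

Multiply the drift inequality in (18) by $\mathbf 1_{t<\sigma}$, which is known before iteration $t$. Take expectations and sum. Since $\Psi\ge0$ and $\Psi_0\le\bar\Psi$, every accepted sample satisfies
$$\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_{t<\sigma}X_t^2\big]\le\frac{\bar\Psi}{k\beta T}+\frac{C\omega^2}k .$$
On $\{\sigma>T\}$, all these indicators equal one and the output is a uniform iterate. In all other cases, use the global bound on $\nabla\Phi$. Therefore
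$$\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\le\frac{\bar\Psi}{k\beta T}+\frac{C\omega^2}k+\varepsilon\sup_x\|\nabla\Phi(x)\|^2=O(\varepsilon).$$

The metric uses $n=O(\log(1/\varepsilon))$ resets. Each iteration draws a number of TD, evaluation and preference segments that is at most polynomial in $H$. Each segment has at most $\max\{H,K\}$ transitions. Hence $N_{\rm seg},N_{\rm trans}=\widetilde O(T)=\widetilde O(\varepsilon^{-2})$. The KL solves use only stored states, and Lemma B.3 bounds their length by $O(\log(1/\varepsilon))$. ∎

## Appendix C: Supporting Results

### C.1 Differentiating expectations

Call a function of $(x,\alpha)\in\mathbb R^{d_x}\times\{\|\alpha\|<A\}$ *regular* if it is $C^4$ and all its partial derivatives of orders zero to four that involve $x$ at most twice are bounded.

**Lemma C.1 (Regularity and gradient identities).**

*(a) The functions $\ell_\alpha(s,a)$, $g^0$, $\mathcal K$, $f$ and $Q^{\rm true}_{x,\alpha}(s,a)$ are regular, uniformly in $(s,a)$. Only the bounds for $Q^{\rm true}$ depend on $\tau$.*

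*(b) If $h_{\alpha,\theta}(s,a)$ has $C^1$ norm at most $B$ in $(\alpha,\theta)$, uniformly in $(s,a)$, then $\mathbb E_{\nu_\alpha}h_{\alpha,\theta}$ and $K_\alpha h_{\alpha,\theta}(s,a)$ have $C^1$ norm at most $C_0B$.*

*(c) The gradients are*
$$\begin{gathered}
g_x=-\mathbb E_{\nu_\alpha}\nabla_xr_x,\qquad g_\alpha=\mathbb E_{\nu_\alpha}\big[Q^{\rm true}_{x,\alpha}\nabla\ell_\alpha\big],\\
f_x=\mathbb E_\alpha\nabla_xL,\qquad f_\alpha=\mathbb E_\alpha\Big[L\sum_{i,k}\nabla\ell_\alpha(s_k^i,a_k^i)\Big].
\end{gathered}\tag{19}$$

*Proof.* We have $|F_\alpha|\le G_ZA$ and $\ell_\alpha=F_\alpha-\log\mathbb E_{\pi_{\rm ref}}e^{F_\alpha}$. So A1 makes $\ell_\alpha$ regular.

Consider a sample containing $j$ actions drawn from $\pi_\alpha$. Its density relative to the same experiment under $\pi_{\rm ref}$ is $\mathcal L_\alpha=\exp\sum_k\ell_\alpha(s_k,a_k)$, and
$$\|D^i\mathcal L_\alpha\|\le C_0(1+j)^4\mathcal L_\alpha\qquad(0\le i\le4).$$
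For fixed $j$, these bounds and A1 justify differentiating under the expectation. By the Leibniz rule, the expectation inherits the derivative bounds of its integrand, multiplied by $C_0(1+j)^4$. The density does not depend on $x$. Thus $x$-derivatives fall only on $r_x$ or $L$, where G bounds the first two globally.

Take $j=IK$ for $f$ and $j=1$ for $K_\alpha$. For $\nu_\alpha$ and $Q^{\rm true}$, sum over time and use $\sum_j\gamma^j(1+j)^4<\infty$. This proves (a), (b), and the formulas for $g_x,f_x,f_\alpha$.

Finally, $g=(1-\gamma)\sum_t\gamma^t\mathbb E_\alpha q_{x,\alpha}(s_t,a_t)$. Since $\nabla_\alpha q_{x,\alpha}=\tau\nabla\ell_\alpha$ has mean zero,
$$g_\alpha=(1-\gamma)\sum_{0\le k\le t}\gamma^t\,\mathbb E_\alpha\big[q_{x,\alpha}(s_t,a_t)\nabla\ell_\alpha(s_k,a_k)\big].$$
Summing over $t\ge k$ and using the Markov property gives the formula for $g_\alpha$. ∎

### C.2 Initial curvature and the metric certificate

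We use the matrix Chernoff inequality (Tropp, 2012, Corollary 5.2 and Remark 5.3). Let $\Xi_i$ be independent positive semidefinite $d\times d$ matrices with $\|\Xi_i\|\le B$, and let $\mu_*=\lambda_{\min}(\sum_i\mathbb E\,\Xi_i)$. Then, for $0\le t\le1$,
$$\Pr\Big(\lambda_{\min}\Big(\sum_i\Xi_i\Big)\le(1-t)\mu_*\Big)\le d\,e^{-t^2\mu_*/(2B)}.$$

**Lemma C.2 (Geometry).**

*(a) $\nabla\mathcal K(0)=0$ and $\nabla^2\mathcal K(0)\succeq\lambda_\gamma I_d$.*

*(b) The metric is rejected with probability at most $\delta_{\rm met}$. On acceptance, $\frac\lambda2I_d\preceq\mathcal G_0\preceq G_Z^2I_d$.*

*(c) For all sufficiently small $R$, the Hessian conditions of an admissible geometry hold with any $0<m_K\le\lambda/4$ and $M_K\ge2G_Z^2$.*

*(d) For every admissible geometry and accepted sample, $\nabla^2\Lambda_{b,h}(b)=\mathcal G(b)$, $\|D^3\Lambda_{b,h}\|\le C_0$, and $\|\mathcal G^{-1}\|_{C^3}\le C_0$ on the ball of radius $R$.*

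*Proof.* We use the standard fact that, where its two arguments agree, the KL divergence has the Fisher matrix as its Hessian in either parameter. At a given state, that matrix is $\operatorname{Cov}_{\pi_\alpha}(\nabla F_\alpha)$.

(a) The state marginal of $\nu_\alpha$ dominates $(1-\gamma)\rho$. Hence
$$\mathcal K(\alpha)\ge(1-\gamma)\,\mathbb E_{s\sim\rho}D_{\rm KL}\big(\pi_\alpha(\cdot\mid s)\,\|\,\pi_{\rm ref}(\cdot\mid s)\big)\ge0,$$
with equality throughout at $\alpha=0$. Compare second-order expansions at zero and use A2.

(b) Apply the Chernoff inequality to the covariances in (4) at $\alpha=0$, with $B=G_Z^2$, $\mu_*\ge n\lambda$ and $t=\gamma/2$. The bounds on $\mathcal G_0$ follow from the acceptance test and $\|\nabla F_0\|\le G_Z$.

(c) The Hessian
$$\nabla^2\Lambda_{b,h}(\alpha)=-\frac1n\sum_i\sum_a\pi_b(a\mid s^{(i)})\nabla^2\ell_\alpha(s^{(i)},a)$$
is Lipschitz in $(\alpha,b)$, uniformly in the sample. It equals $\mathcal G_0$ at $\alpha=b=0$. The Hessian $\nabla^2\mathcal K$ is also Lipschitz. So the claim follows from (a) and (b).

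(d) The first two claims follow from the Fisher identity and the last display. Admissibility then gives $\mathcal G\succeq m_KI_d$. Since $\mathcal G$ is $C_b^3$ by A1, so is its inverse. ∎

### C.3 The finite KL solver

**Lemma C.3 (A solve is nearly a natural-gradient step).** *Fix an admissible geometry and an accepted sample. Let $c\le1$, $\|b\|\le R-r_{\rm prox}$ and $\eta_y\|h\|\le m_Kr_{\rm prox}$. The solver stops within $C_0\log(2+\|h\|/(c\eta_y))$ steps, and*
$$\big\|\mathsf M(b,h)-b+\eta_y\mathcal G(b)^{-1}h\big\|\le C_0\eta_y^2(1+\|h\|^2).$$

*Proof.* Write $\Lambda=\Lambda_{b,h}$ and $\gamma_K=1-m_K/(2M_K)$. We show by induction that the projection is never active and that
$$\|\nabla\Lambda(\alpha^{(j)})\|\le\gamma_K^j\eta_y\|h\|.$$
This holds for $j=0$, since $\nabla\Lambda(b)=\eta_yh$. If it holds up to $j$, the distance of the next unprojected iterate from $b$ is at most
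$$\sum_{i\le j}\frac{\gamma_K^i\eta_y\|h\|}{2M_K}\le\frac{\eta_y\|h\|}{m_K}\le r_{\rm prox}.$$
So the projection does nothing. The step multiplies the gradient by $I_d-\mathbf H/(2M_K)$, where $\mathbf H$ is the Hessian averaged along the step. By admissibility, this matrix has norm at most $\gamma_K$. This completes the induction and gives the step count.

The returned point $\alpha^+$ satisfies $\|\alpha^+-b\|\le\eta_y\|h\|/m_K$ and $\|\nabla\Lambda(\alpha^+)\|\le m_K\eta_y^2$. Taylor's formula and Lemma C.2(d) give
$$\big\|\nabla\Lambda(\alpha^+)-\eta_yh-\mathcal G(b)(\alpha^+-b)\big\|\le C_0\|\alpha^+-b\|^2.$$
Combining these three bounds with $\|\mathcal G(b)^{-1}\|\le1/m_K$ proves the claim. ∎
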